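\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem,cite}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short convergence analysis of generalized multiobjective conditional gradient methods under the H\"older condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper, we revisit the two conditional gradient methods of Chen, Tang and Yang for multiobjective composite problems with H\"older continuous gradients. We give a short, self-contained proof of their convergence rate theorems, with the same assumptions, constants and ranges of iterations. We first show that one integral inequality yields both convex rates, for the objective values and for the gap function. It also improves the second of them. We then control the parameter-free line search by inspecting a single rejected trial, with no quadratic approximation of the H\"older bound. The argument also recovers a factor of two that is missing from the original proof.
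\end{abstract}

\section{Introduction}

A multiobjective problem asks for a compromise between several criteria, and a descent method for it decreases all of them at every step. The problem studied here is
\begin{equation}\label{mop}
\min_{x\in\mathbb{R}^n}\ F(x)=G(x)+H(x),
\end{equation}
with components $f_i=g_i+h_i$, $i=1,\ldots,m$. Each $g_i:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and each $h_i:\mathbb{R}^n\to\mathbb{R}$ is continuously differentiable. The following assumption is in force throughout.
\begin{enumerate}[label=(A\arabic*),leftmargin=2.8em]
\item\label{A1} The convex set $\dom(G)=\bigcap_i\dom(g_i)$ is nonempty and compact, with diameter $D$. There are $\nu\in(0,1]$ and $M_\nu>0$ such that $\|\nabla h_i(x)-\nabla h_i(y)\|\le M_\nu\|x-y\|^\nu$ for all $i$ and all $x,y\in\dom(G)$.
\end{enumerate}

Assun\c{c}\~ao et al.\ \cite{AFP21,AFP23} developed multiobjective conditional gradient methods and obtained rates for $\nu=1$. For $m=1$, Ghadimi \cite{Gha} and Pe\~na \cite{Pen} analyzed backtracking rules under H\"older smoothness, and Ito et al.\ \cite{ILH} designed a line search that carries a curvature estimate from one iteration to the next. Chen et al.\ \cite{CTY} extended the methods of \cite{ILH} to \eqref{mop}. Their main result \cite[Theorems 4.6 and 4.7]{CTY} concerns a method that knows neither $\nu$ nor $M_\nu$. It states that the smallest gap after $k$ steps is $O(k^{-\nu/(1+\nu)})$, and that this gap and the objective error are $O(k^{-\nu})$ when $H$ is convex, all with explicit constants.

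The proof in \cite{CTY} follows \cite{ILH}. It replaces the H\"older bound by Nesterov's inexact quadratic bound \cite[Lemma 2]{Nes} and solves an implicit inequality to find an acceptance threshold at each iteration. It then bounds these thresholds by an envelope, and treats the two branches of the envelope separately. The convex rates are finally read off from a recurrence lemma quoted from \cite{ILH}. Related analyses published since then use similar tools. Miyazaki et al.\ \cite{MIY} apply Nesterov's bound to a multiobjective proximal gradient method. Both they and Zhao \cite{Zha} estimate a stationarity measure in two stages, first bounding the objective error at the midpoint of the run and then summing over its second half.

Our proof makes two simplifications.
\begin{itemize}
\item In the convex case, the number of steps is bounded by one integral, whose integrand is cut off at the smallest gap observed so far (Lemma~\ref{lem:count}). Both rates follow by evaluating this integral, and neither is needed to prove the other.
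\item A rejected trial of the line search violates an Armijo condition. The H\"older descent inequality turns this into an explicit bound on the rejected curvature estimate (Proposition~\ref{prop:reject}). The quadratic bound, the implicit inequality and the case analysis are no longer needed.
\end{itemize}

Both steps use known ideas. Bounding a number of steps by the integral of the reciprocal progress, with a cutoff near zero, is the idea of the variable drift theorem of Johannsen \cite{Joh} and Mitavskiy et al.\ \cite{MRC}; see \cite[Theorem 3]{Len}. The resulting bound on the objective error is the standard estimate of \cite[Lemma 4.1]{BLY}, which is proved by integration in \cite[Lemma 3.1]{Zha}. What we add is the choice of the smallest gap as the cutoff. Yagishita \cite[Lemma 3.3 and Proposition 3.2]{Yag} compared the test of \cite{ILH} with Armijo conditions in order to prove convergence without rates. We make that comparison quantitative, in the manner of the Armijo analysis in \cite{Pen}. No result from these papers is assumed below.

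Section~\ref{sec:pre} shows how a decrease inequality implies all the rates. Sections~\ref{sec:dep} and~\ref{sec:free} verify this inequality for the parameter-dependent and the parameter-free method. The main result is Theorem~\ref{thm:main}, whose proof does not use Section~\ref{sec:dep}. Section~\ref{sec:con} concludes.

\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Some notations and a counting lemma}

We write $\langle m\rangle=\{1,\ldots,m\}$, $a_+=\max\{a,0\}$ and $\one=(1,\ldots,1)^\top\in\mathbb{R}^m$. The norm is Euclidean, $\preceq$ is the componentwise order, $e$ is Euler's number, and $0^0=1$. Convexity of $H$ means convexity of every $h_i$. Given $c\in(0,1)$ and $A>0$, we measure progress by the continuous increasing function
\begin{equation}\label{phi}
\phi(u)=c\,u\min\{1,u^{1/\nu}/A\},\qquad u\ge0.
\end{equation}

\begin{lemma}\label{lem:count}
Let $\beta>0$ and $\gamma_0,\ldots,\gamma_{k+1}\ge0$ satisfy
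\begin{equation}\label{rec}
\gamma_j-\gamma_{j+1}\ge\phi(\max\{\gamma_j,\beta\}),\qquad 0\le j\le k.
\end{equation}
Suppose that $k\ge k_0$, where $k_0$ and $\varGamma_j$ $(j\ge k_0)$ are given by
\begin{equation}\label{Gamma}
k_0=\left\lceil\frac1c\Big(\log\frac{\gamma_0}{cA^\nu}\Big)_+\right\rceil,\qquad
\varGamma_j=\Big(\gamma_{k_0}^{-1/\nu}+\frac{c\,(j-k_0)}{\nu A}\Big)^{-\nu}.
\end{equation}
Then $\gamma_k\le\varGamma_k$. If moreover $k\ge k_0+2A/(c\gamma_{k_0}^{1/\nu})$, then
\begin{equation}\label{betabound}
\beta\le(1+1/\nu)^\nu\,\varGamma_{k+1}\le e^{1/e}\,\varGamma_{\lfloor(k+k_0+1)/2\rfloor}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{rec}, we have $\gamma_0>\cdots>\gamma_k>\gamma_{k+1}\ge0$. On $[\gamma_{j+1},\gamma_j]$, the function $\phi(\max\{u,\beta\})$ is at most the length of this interval. Hence
\begin{equation}\label{count}
q-p\le\int_{\gamma_q}^{\gamma_p}\frac{du}{\phi(\max\{u,\beta\})},\qquad 0\le p\le q\le k+1.
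\end{equation}
The integrand is at most $1/\phi(u)$. If $\gamma_{k_0}>A^\nu$, then $(p,q)=(0,k_0)$ would give $k_0\le c^{-1}\log(\gamma_0/\gamma_{k_0})<k_0$. Thus $\gamma_{k_0}\le A^\nu$, and $\phi(u)=cu^{1+1/\nu}/A$ on $[0,\gamma_{k_0}]$. The choice $(p,q)=(k_0,k)$ now gives
\[
k-k_0\le\frac{\nu A}{c}\big(\gamma_k^{-1/\nu}-\gamma_{k_0}^{-1/\nu}\big),
\]
which is $\gamma_k\le\varGamma_k$.

Next take $(p,q)=(k_0,k+1)$ and extend the integral down to $0$. With $\eta=\min\{\beta,\gamma_{k_0}\}$, we get
\[
k+1-k_0\le\frac{\eta}{\phi(\eta)}+\int_\eta^{\gamma_{k_0}}\frac{du}{\phi(u)}
=\frac{\nu A}{c}\Big((1+1/\nu)\,\eta^{-1/\nu}-\gamma_{k_0}^{-1/\nu}\Big).
\]
For $\eta=\gamma_{k_0}$ the right-hand side equals $A/(c\gamma_{k_0}^{1/\nu})$, which the additional assumption on $k$ excludes. So $\eta=\beta$, and the display is the first inequality in \eqref{betabound}.

The second inequality only converts this bound to the form used in \cite{CTY,ILH}. Put $a=\gamma_{k_0}^{-1/\nu}$ and $w=c(k+1-k_0)/(\nu A)$. The assumption on $k$ gives $w\ge2a$, so
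\[
\varGamma_{\lfloor(k+k_0+1)/2\rfloor}\ge(a+w/2)^{-\nu}\ge\big(\tfrac23(a+w)\big)^{-\nu}=(3/2)^\nu\,\varGamma_{k+1}.
\]
Finally, $y\le e^{y/e}$ and $e^{1/e}<3/2$ give $(1+1/\nu)^\nu\le e^{(1+\nu)/e}\le e^{1/e}(3/2)^\nu$.
\end{proof}

\subsection{The gap function and the rates}

For $x\in\dom(G)$, the gap function of \cite{AFP23} is
\begin{equation}\label{theta}
\theta(x)=\min_{u\in\mathbb{R}^n}\max_{i\in\langle m\rangle}\{g_i(u)-g_i(x)+\langle\nabla h_i(x),u-x\rangle\}.
\end{equation}
By compactness and lower semicontinuity, the minimum is attained at some $s(x)\in\dom(G)$. Taking $u=x$ shows that $\theta(x)\le0$, and that $s(x)\ne x$ whenever $\theta(x)\neq0$. We need two standard properties of $\theta$.

\begin{lemma}\label{lem:gap}
Let $x,z\in\dom(G)$ and $t\in[0,1]$. Then
\begin{equation}\label{descent}
F(x+t(s(x)-x))\preceq F(x)-t\Big(|\theta(x)|-\frac{M_\nu}{1+\nu}\,t^\nu\|s(x)-x\|^{1+\nu}\Big)\one.
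\end{equation}
If $H$ is convex, then $\min_{i}\{f_i(x)-f_i(z)\}\le|\theta(x)|$.
\end{lemma}

\begin{proof}
Let $v=s(x)-x$. Convexity gives $g_i(x+tv)-g_i(x)\le t(g_i(s(x))-g_i(x))$, and \ref{A1} gives
\[
h_i(x+tv)-h_i(x)=\int_0^t\langle\nabla h_i(x+\lambda v),v\rangle\,d\lambda\le t\langle\nabla h_i(x),v\rangle+\frac{M_\nu}{1+\nu}(t\|v\|)^{1+\nu}.
\]
Adding the two and using \eqref{theta} proves \eqref{descent}. If $H$ is convex, then $u=z$ in \eqref{theta} and the gradient inequality give $\theta(x)\le\max_i\{f_i(z)-f_i(x)\}$.
\end{proof}

A \emph{run} is a sequence $x^0,x^1,\ldots$ in $\dom(G)$ that ends at its first point with $\theta(x^k)=0$, and is infinite if there is no such point. We leave aside the trivial case $\theta(x^0)=0$, and estimates refer only to iterates that exist. Set
\[
b_k=|\theta(x^k)|,\qquad \beta_k=\min_{0\le j\le k}b_j,\qquad d_k=\|s(x^k)-x^k\|\le D.
\]
For a reference point $x^*\in\dom(G)$, let $\delta_k=\min_i\{f_i(x^k)-f_i(x^*)\}$. We also use the finite number
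\[
\Delta=\max_{i\in\langle m\rangle}f_i(x^0)-\min_{i\in\langle m\rangle}\min_{x\in\dom(G)}f_i(x),
\]
which is written $f_0^{\max}-f^{\inf}$ in \cite{CTY}.

\begin{proposition}\label{prop:rates}
Consider a run along which $F$ is non-increasing. Suppose that, for some integer $\tilde k_0\ge0$,
\begin{equation}\label{decrease}
F(x^{k+1})\preceq F(x^k)-\phi(\beta_k)\one,\qquad k\ge\tilde k_0.
\end{equation}
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all $k\ge\tilde k_0$,
\[
\beta_k\le\max\bigg\{\frac{\Delta}{c(k+1-\tilde k_0)},\Big(\frac{A\Delta}{c(k+1-\tilde k_0)}\Big)^{\frac{\nu}{1+\nu}}\bigg\}.
\]
\item Let $H$ be convex and $F(x^*)\preceq F(x^k)$ for all $k$. Define $k_0$ and $\varGamma_j$ by \eqref{Gamma} with $\gamma_j=\delta_{j+\tilde k_0}$, reading $\varGamma_j=0$ if $\gamma_{k_0}=0$. Then $\delta_k\le\varGamma_{k-\tilde k_0}$ for $k\ge\tilde k_0+k_0$. For $k\ge\tilde k_0+k_0+2A/(c\gamma_{k_0}^{1/\nu})$,
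\[
\beta_k\le(1+1/\nu)^\nu\,\varGamma_{k+1-\tilde k_0}\le e^{1/e}\,\varGamma_{\lfloor(k-\tilde k_0+k_0+1)/2\rfloor}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
If the run ends at $x^k$, then $\beta_k=0$, and in (ii) also $\delta_k=0$ by Lemma~\ref{lem:gap}. So we may assume that $\beta_k>0$ and that $x^{k+1}$ exists.

Since $\beta_j\ge\beta_k$ for $j\le k$, summing \eqref{decrease} gives $(k+1-\tilde k_0)\phi(\beta_k)\le\Delta$. By \eqref{phi}, this is (i).

In (ii), monotonicity and Lemma~\ref{lem:gap} give $0\le\delta_j\le\delta_l\le b_l$ for all $l\le j$, so $\delta_j\le\beta_j$. Hence \eqref{decrease} implies
\[
\delta_j-\delta_{j+1}\ge\phi(\beta_j)\ge\phi(\max\{\delta_j,\beta_k\}),\qquad\tilde k_0\le j\le k.
\]
Now apply Lemma~\ref{lem:count} with $\beta=\beta_k$ and with $k-\tilde k_0$ in place of $k$.
\end{proof}

\section{The parameter-dependent multiobjective conditional gradient method}\label{sec:dep}

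The first method of \cite{CTY} takes the step that minimizes the right-hand side of \eqref{descent}.

\begin{algorithm}[H]
\caption{Parameter-dependent method \cite{CTY}}\label{algo1}
\begin{algorithmic}[1]
\Require $x^0\in\dom(G)$.
\For{$k=0,1,\ldots$}
\State Solve \eqref{theta} at $x^k$, and stop if $\theta(x^k)=0$.
\State $t_k=\min\{1,(b_k/(M_\nu d_k^{1+\nu}))^{1/\nu}\}$ and $x^{k+1}=x^k+t_k(s(x^k)-x^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The next theorem contains \cite[Theorems 3.3--3.5]{CTY}. As in \cite{TFY}, a point $\bar x$ is called \emph{Pareto stationary} if the directional derivatives satisfy $\max_if_i'(\bar x;v)\ge0$ for all $v\in\mathbb{R}^n$.

\begin{theorem}\label{thm:dep}
Algorithm~\ref{algo1} satisfies the conclusions of Proposition~\ref{prop:rates} with
\[
\tilde k_0=0,\qquad c=\frac{\nu}{1+\nu},\qquad A=M_\nu^{1/\nu}D^{(1+\nu)/\nu}.
\]
If the run is infinite, then $\theta(x^k)\to0$ and all its limit points are Pareto stationary.
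\end{theorem}

\begin{proof}
We have $M_\nu t_k^\nu d_k^{1+\nu}\le b_k$ and $t_k\ge\min\{1,b_k^{1/\nu}/A\}$. By \eqref{descent}, step $k$ decreases every $f_i$ by at least $ct_kb_k\ge\phi(b_k)\ge\phi(\beta_k)$. This proves \eqref{decrease}. It also gives $\sum_k\phi(b_k)\le\Delta$, so $b_k\to0$ on an infinite run.

Let $\bar x$ be a limit point. Passing to the limit in \eqref{theta} along a subsequence, with $u$ fixed, and using the lower semicontinuity of $g_i$, we obtain
\[
\max_i\{g_i(u)-g_i(\bar x)+\langle\nabla h_i(\bar x),u-\bar x\rangle\}\ge0,\qquad u\in\mathbb{R}^n.
\]
Put $u=\bar x+\lambda v$, divide by $\lambda$ and let $\lambda\downarrow0$.
\end{proof}

\section{The parameter-free multiobjective conditional gradient method}\label{sec:free}

The second method of \cite{CTY} keeps a curvature estimate. At each iteration it halves this estimate, and then doubles it until a decrease test is passed.

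\begin{algorithm}[H]
\caption{Parameter-free method \cite{CTY}}\label{algo2}
\begin{algorithmic}[1]
\Require $x^0\in\dom(G)$ and $L_{-1}>0$.
\For{$k=0,1,\ldots$}
\State Solve \eqref{theta} at $x^k$, and stop if $\theta(x^k)=0$.
\State Try $L=\frac12L_{k-1},\,L_{k-1},\,2L_{k-1},\ldots$, with $t=\min\{1,b_k/(2Ld_k^2)\}$, until
\begin{equation}\label{test}
F(x^k+t(s(x^k)-x^k))\preceq F(x^k)-\tfrac t2\,(b_k-Ltd_k^2)\one.
\end{equation}
\State $(L_k,t_k)=(L,t)$ and $x^{k+1}=x^k+t_k(s(x^k)-x^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Every trial satisfies $0\le Ltd_k^2\le b_k/2$. As observed in \cite{Yag} for $m=1$, the decrease demanded by \eqref{test} therefore lies between two Armijo decreases:
\begin{equation}\label{armijo}
\tfrac14\,tb_k\le\tfrac t2\,(b_k-Ltd_k^2)\le\tfrac12\,tb_k.
\end{equation}

\begin{proposition}\label{prop:reject}
If the value $L$ is rejected at iteration $k$, then
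\[
4L<(2M_\nu)^{1/\nu}(d_k/b_k)^{(1-\nu)/\nu}.
\]
In particular, every line search terminates.
\end{proposition}

\begin{proof}
By \eqref{armijo}, some $f_i$ decreases by less than $tb_k/2$ at the rejected trial. Hence \eqref{descent} gives $(1+\nu)b_k<2M_\nu t^\nu d_k^{1+\nu}$. Since $2^\nu\le1+\nu$ and $t\le b_k/(2Ld_k^2)$, it follows that $2^\nu b_k<2M_\nu(b_k/(2L))^\nu d_k^{1-\nu}$. This rearranges to the claim.
\end{proof}

From now on we use the constants of \cite{CTY}:
\begin{equation}\label{constants}
c=\frac14,\qquad A=(2M_\nu)^{1/\nu}D^{(1+\nu)/\nu},\qquad\tilde k_0=\big\lceil(\log_2(L_{-1}/\tilde L_0))_+\big\rceil,
\end{equation}
where
\[
\tilde L_0=\max\bigg\{\Big(\frac{2(1-\nu)}{1+\nu}\Big)^{\frac{1-\nu}{2\nu}}M_\nu^{\frac1\nu}\Big(\frac{d_0}{b_0}\Big)^{\frac{1-\nu}{\nu}},\ \Big(\frac{1-\nu}{1+\nu}\Big)^{\frac{1-\nu}{1+\nu}}M_\nu^{\frac2{1+\nu}}\,b_0^{-\frac{1-\nu}{1+\nu}}\bigg\}.
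\]
We keep $\tilde L_0$ so that the range of iterations is exactly that of \cite{CTY}. Only a crude upper bound on it is needed.

\begin{lemma}\label{lem:step}
Along a run of Algorithm~\ref{algo2}, $F$ is non-increasing and \eqref{decrease} holds with the constants \eqref{constants}.
\end{lemma}

\begin{proof}
By \eqref{armijo}, step $k$ decreases every $f_i$ by at least $t_kb_k/4$. Since $b_k\ge\beta_k$, it suffices to show that $t_k\ge\tau:=\min\{1,\beta_k^{1/\nu}/A\}$ for $k\ge\tilde k_0$.

Fix such a $k$, and put $\Lambda=\beta_k/(D^2\tau)$ and $r=2M_\nu D^{1+\nu}/\beta_k$. Then $1/\tau=\max\{1,r^{1/\nu}\}\ge r^p$ for all $p\in[0,1/\nu]$. The exponents $p=1/\nu$ and $p=2/(1+\nu)$ give
\begin{equation}\label{Lambda}
\Lambda\ge(2M_\nu)^{\frac1\nu}\Big(\frac{D}{\beta_k}\Big)^{\frac{1-\nu}{\nu}}\qquad\text{and}\qquad\Lambda\ge(2M_\nu)^{\frac2{1+\nu}}\beta_k^{-\frac{1-\nu}{1+\nu}}.
\end{equation}
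Recall that $d_j\le D$ and $b_j\ge\beta_k$ for $j\le k$. The leading numerical factors in the two entries of $\tilde L_0$ are at most $2^{1/\nu}$ and $1$, so \eqref{Lambda} yields $2^{-k}L_{-1}\le\tilde L_0\le\Lambda$. By Proposition~\ref{prop:reject} and \eqref{Lambda}, every value rejected at an iteration $j\le k$ is less than $\Lambda/4$.

Each $L_j$ is either $L_{j-1}/2$ or twice a rejected value. Hence $L_j\le\frac12\max\{L_{j-1},\Lambda\}$ for $0\le j\le k$, and induction gives $2L_k\le\max\{2^{-k}L_{-1},\Lambda\}=\Lambda$. Therefore $t_k\ge\min\{1,\beta_k/(\Lambda D^2)\}=\tau$.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{thm:main}
Let $\{x^k\}$ be a run of Algorithm~\ref{algo2}, and let $A$ and $\tilde k_0$ be given by \eqref{constants}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all $k\ge\tilde k_0$,
\[
\min_{0\le j\le k}|\theta(x^j)|\le\max\bigg\{\frac{4\Delta}{k+1-\tilde k_0},\Big(\frac{4A\Delta}{k+1-\tilde k_0}\Big)^{\frac{\nu}{1+\nu}}\bigg\}.
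\]
\item Suppose that $H$ is convex and that $x^*\in\dom(G)$ satisfies $F(x^*)\preceq F(x^k)$ for all $k$. Put
\[
k_0=\left\lceil4\Big(\log\frac{4\delta_{\tilde k_0}}{A^\nu}\Big)_+\right\rceil,\qquad
\varGamma_j=\Big(\delta_{k_0+\tilde k_0}^{-1/\nu}+\frac{j-k_0}{4\nu A}\Big)^{-\nu}.
\]
Then $\delta_k\le\varGamma_{k-\tilde k_0}$ for all $k\ge k_0+\tilde k_0$. For all $k\ge k_0+\tilde k_0+8A/\delta_{k_0+\tilde k_0}^{1/\nu}$,
\begin{equation}\label{final}
\min_{0\le j\le k}|\theta(x^j)|\le(1+1/\nu)^\nu\,\varGamma_{k+1-\tilde k_0}\le e^{1/e}\,\varGamma_{\lfloor(k-\tilde k_0+k_0+1)/2\rfloor}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}, Proposition~\ref{prop:rates} applies with $c=1/4$.
\end{proof}

\begin{remark}
Parts (i) and (ii) contain Theorems 4.6 and 4.7 of \cite{CTY}, once two misprints there are corrected. The factor $M_\nu^{1/\nu}D^{(1+\nu)/\nu}$ of $4A$ is typeset inside the exponent of $2$, and one minimum over $j$ is printed with $x^k$ in place of $x^j$. The middle bound in \eqref{final} does not appear in \cite{CTY}. As $k\to\infty$, its ratio to the right-hand bound tends to $e^{-1/e}((1+\nu)/(2\nu))^\nu$, which is about $0.69$ for $\nu=1$.
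\end{remark}

\begin{remark}
The original proof uses \cite[Lemma 4.4]{CTY}, which asserts a decrease of $\frac14b_k\min\{1,b_k/(L_kd_k^2)\}$ at step $k$. The test \eqref{test} guarantees this only with $2L_k$ in place of $L_k$. For example, let $m=n=1$ and $h_1(x)=x^2/2$, let $g_1$ be the indicator function of $[-1,1]$, and take $x^0=1$ and $L_{-1}=2/3$. Then $b_0=d_0=2$, and the first trial $(L,t)=(1/3,3/4)$ is accepted. The decrease is $3/8$, whereas the asserted value is $1/2$. The constants in the two theorems are nevertheless correct: the inequality $2^\nu\le1+\nu$ in Proposition~\ref{prop:reject} supplies the missing factor of two.
\end{remark}

\section{Conclusions}\label{sec:con}

We derived the convergence rate theorems of \cite{CTY} from the single decrease inequality \eqref{decrease}. For the parameter-dependent method, this inequality is immediate from the H\"older descent bound. For the parameter-free method, it follows by applying the same bound to a rejected trial. Summing the inequality gives the nonconvex rate, and the integral \eqref{count} gives both convex rates, with a smaller constant for the gap function.

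\end{document}
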